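# On the sample complexity of PAC learning halfspaces against any distribution with small atoms

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $D$ be any distribution on $\mathbf{R}^d$, discrete or not, under which no line through the origin has probability more than $\epsilon/d$. For $\epsilon$ below an absolute constant and $\delta\le 1/2$, we prove that PAC learning homogeneous halfspaces against $D$ requires

$$\Omega\left(\frac{r}{\epsilon}+\frac{1}{\epsilon}\log\frac{1}{\delta}\right)$$

examples, where $r$ is the least dimension of a subspace of probability at least $1-C\epsilon$. The same expression, with $1/2$ in place of $C$, is an upper bound. We also determine the optimal expected error to within a constant factor, at every sample size, for the uniform distribution on any finite set of pairwise nonparallel vectors. All constants are absolute.

## 1 Introduction

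In Valiant's PAC model [Val84], a learner sees random examples labelled by an unknown member of a known class, and must with probability $1-\delta$ find a hypothesis of error less than $\epsilon$. For homogeneous halfspaces in $\mathbf{R}^d$, the number of examples needed against the worst distribution is

$$\Theta\left(\frac{d}{\epsilon}+\frac{1}{\epsilon}\log\frac{1}{\delta}\right) \tag{1}$$

[EHKV89, Han16]. The distribution behind the lower bound is built for the purpose. One would like to know how many examples are needed against a given distribution, even if the learner knows it, as in the model of Benedek and Itai [BI91].

Long [Lon95] proved that (1) is still a lower bound against the uniform distribution on the sphere, and asked for which other distributions this is so. Balcan and Long [BL13] proved it for log-concave distributions. These arguments measure the distance between two halfspaces by the angle between their normal vectors. This is not possible in general, and it fails for discrete data such as Boolean vectors, where a whole cone of normal vectors gives the same function.

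In this paper, we answer the question for all distributions with small atoms. Let $\dim_D(\gamma)$ be the least dimension of a subspace of probability at least $1-\gamma$. If no line through the origin has probability more than $\epsilon/d$, if $\epsilon$ is below an absolute constant, and if $\delta\le1/2$, then the sample complexity lies between constant multiples of

$$\frac{\dim_D(C\epsilon)+\log(1/\delta)}{\epsilon}\qquad\text{and}\qquad\frac{\dim_D(\epsilon/2)+\log(1/\delta)}{\epsilon} \tag{2}$$

(Theorem 1). So such a distribution can be much easier than the worst one only by being almost entirely concentrated on a subspace of much smaller dimension. No smoothness or general position is assumed, and $\epsilon$ need not be small in terms of $d$. The lower bound also tolerates large atoms, if there are not too many of them compared with the remaining mass (Theorem 2). Section 3.3 shows that our condition for this is tight up to a constant, and that without some such condition the probabilities of subspaces do not determine the sample complexity.

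For the uniform distribution on any $n\ge2$ pairwise nonparallel vectors, we obtain the entire learning curve. For every $m$, the optimal expected error after $m$ examples is within a constant factor of

$$\left(1-\frac1n\right)^m\ \min_V\left(\frac{\dim V}{\min\{m,n\}}+1-D(V)\right), \tag{3}$$

where $V$ ranges over subspaces (Theorem 10). The one-inclusion algorithm [HLW94] achieves (3) without being told the set.

Here are three examples.

- Under the uniform distribution on $\{-1,1\}^d$, the sample complexity is (1) for all $\epsilon$ from $d2^{1-d}$ up to an absolute constant.
- For polynomial threshold functions of degree $q\ge1$ under the same distribution, let $K=\sum_{j\le q}\binom dj$. The sample complexity is (1) with $K$ in place of $d$, for $\epsilon$ from $K2^{-d}$ up to a constant that does not depend on $q$. (The vector of monomials has identity second moment matrix and squared length $K$, so $D(V)\le \dim V/K$. The same reasoning gives the first example.)
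- Learning to rank $d$ items from comparisons along random edges of a graph is the case of the vectors $e_i-e_j$. Then (3) applies to every graph with at least two edges. The minimum may be taken over partitions of the items: $\dim V$ is $d$ minus the number of parts, and $1-D(V)$ is the fraction of edges cut.

Our proof ends with Long's counting argument, which compares the number of well separated targets with the number of ways they can label a sample. The comparison is useful only if the two numbers have the same exponent and have bases within a constant factor. The work is to find targets for which they do.

We use halfspaces whose boundaries pass through $k$ random data points, within a family having $k$ parameters. For data in general position, these are well separated because few vertices of a hyperplane arrangement lie on complicated cells. We prove this with the required dependence on $k$.

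Discrete data present a further obstacle. The span of $k$ data points may contain many others, so that different choices of points give the same halfspace. Perturbing the data does not remove the obstacle, since it creates labellings that were not available before. We show that if $k$ is a small fraction of the dimension and the data are not concentrated on subspaces, then with probability at least $4^{-k}$ the span weighs no more than $2k$ of the heaviest atoms. This uses the geometry of real space. Over $\mathbf{F}_2$, the span of $k$ independent points always contains $2^k$ points. Finally, we cut an arbitrary distribution into layers to which these facts apply.

The closest earlier results that we know of are those of [Lon95, BL13]. Ben-David, Lu and Pál [BLP08] proved lower bounds against every absolutely continuous distribution for thresholds and unions of intervals on the line. They conjectured that knowing the distribution saves only a constant factor; (2) and (3) are results of this kind for halfspaces. Sabato, Srebro and Tishby [SST13] gave distribution-specific bounds for margin error minimization on a family of sub-Gaussian distributions.

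Several of our tools come from elsewhere. The recurrence in Lemma 3 follows Edelsbrunner, Seidel and Sharir [ESS93] and Aronov, Matoušek and Sharir [AMS94]. The latter bounded the sum of the squares of cell complexities in fixed dimension, up to logarithmic factors. Lemma 3 also uses Seidel's proof of the upper bound theorem [Sei95], and Lemma 4 uses sampling in the manner of Clarkson and Shor [CS89]. Lemma 5 is a form of the theorem of Barthe and Forster [Bar98, For02]. Rescaling a configuration in order to limit its collinear triples is an idea from work on Sylvester–Gallai problems [BDWY11, DSW14].

## 2 Definitions

For $w\in\mathbf{R}^d$, let $f_w(x)=1$ if $w\cdot x\ge0$, and $f_w(x)=0$ otherwise. Let $\mathrm{HALF}_d=\{f_w:w\in\mathbf{R}^d\}$. For a distribution $D$, let $\rho_D(f,g)=\mathbf{Pr}_{x\in D}(f(x)\ne g(x))$.

A *learning strategy* maps labelled samples to $\{0,1\}$-valued functions, which need not be halfspaces. It may depend on $D$. We assume that its prediction is jointly measurable in the sample and the test point. Let $m(F,D,\epsilon,\delta)$ be the least $m$ for which there is a strategy $A$ such that, for all $f\in F$,

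$$\mathbf{Pr}_{\vec x\in D^m}\big(\rho_D(A(\mathrm{sample}(\vec x,f)),f)\ge\epsilon\big)\le\delta .$$

Here $\mathrm{sample}(\vec x,f)$ is $\vec x$ labelled by $f$. The optimal expected error is

$$R(D,m)=\inf_A\ \sup_{f\in \mathrm{HALF}_d}\mathbf{E}_{\vec x\in D^m}\,\rho_D(A(\mathrm{sample}(\vec x,f)),f).$$

*Subspaces* and *lines* pass through the origin unless they are called affine. Write $V^c$ for $\mathbf{R}^d\setminus V$, and let

$$\dim_D(\gamma)=\min\{\dim V: V\text{ is a subspace and }D(V^c)\le\gamma\}.$$

A list $B$ of at least $k+1$ vectors in $\mathbf{R}^{k+1}$ is in *general position* if every $k+1$ of them are linearly independent. Its *cells* are the connected components of the complement of $\bigcup_{x\in B}x^\perp$. The closure of a cell is a pointed cone over a simple $k$-dimensional polytope.

A subset $I\subseteq B$ *touches* a cell $c$ if $I^\perp$ contains a nonzero point of the closure of $c$. Let $T_i(c)$ be the number of subsets of size $i$ that touch $c$. This is the number of faces of codimension $i$ of the polytope. Let $T(c)=\sum_{i=0}^kT_i(c)$.

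## 3 The lower bound

Our main result is as follows.

**Theorem 1** *There is an absolute constant $C$ with the following property. Let $0<\epsilon\le 1/(2C)$ and $0<\delta\le1/2$. Let $D$ be a distribution on $\mathbf{R}^d$ under which every line has probability at most $\epsilon/d$. Then*

$$\frac{\dim_D(C\epsilon)+\ln(1/\delta)}{C\epsilon}\ \le\ m(\mathrm{HALF}_d,D,\epsilon,\delta)\ \le\ C\,\frac{\dim_D(\epsilon/2)+\ln(1/\delta)}{\epsilon}.$$

The first term of the lower bound is the case $N=0$ of the next theorem, which allows $N$ exceptional lines of arbitrary probability.

**Theorem 2** *There is an absolute constant $C$ with the following property. Let $D$ be any distribution on $\mathbf{R}^d$, let $r\ge1$ be an integer, and let $\epsilon>0$. Let $D_0$ be the restriction of $D$, not renormalized, to the complement of the origin and of some $N\ge0$ lines. Suppose that*

$$D_0(\ell)\le\frac{\epsilon}{r}\ \text{ for every line }\ell,\qquad D_0(V^c)\ge C\epsilon\left(1+\frac Nr\right)\ \text{ for every subspace $V$ with }\dim V<r. \tag{4}$$

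*Then $m(\mathrm{HALF}_d,D,\epsilon,1/2)\ge r/(C\epsilon)$.*

The constants that we obtain are very large, and we have not tried to reduce them.

### 3.1 The $r/\epsilon$ term

We begin with points in general position. It is essential that the constant in the first lemma be only exponential in $k$.

**Lemma 3** *Let $C_1=56^8$. For any $n\ge k+1$ vectors in general position in $\mathbf{R}^{k+1}$,*

$$\sum_c T(c)^{3/2}\le 2C_1^k\binom nk,$$

*where the sum is over their cells.*

**Proof:** We use induction on $k$. For $k=0$ both sides equal 2. Let $k\ge1$. If $n\le 2k$, the sum is at most $2^n2^{3n/2}\le32^k$, so assume $n>2k$. Put $p=3/2$, $i=\lfloor k/2\rfloor$ and $k'=\lfloor 7k/8\rfloor$. Then $i\le k'<k$.

Order the vertices of a simple $k$-polytope by a generic linear function. At each vertex, at least $\lceil k/2\rceil$ edges go up or at least $\lceil k/2\rceil$ go down. So each vertex is the lowest or highest point of a face of codimension $i$. Every face has a vertex, and every vertex lies on $2^k$ faces. Hence

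$$T(c)\le2^{k+1}T_i(c)\le4^kT_i(c). \tag{5}$$

For $k'\le j\le k$, let $S(j,n)$ be the largest value of $\sum_cT_i(c)^p$ over $n$ vectors in general position in $\mathbf{R}^{j+1}$. We claim that for $k'<j\le k$ and $n>2k$,

$$(1-pi/n)\,S(j,n)\le S(j,n-1)+S(j-1,n-1). \tag{6}$$

Fix such a list $B$ and a member $x$. Let $T_i^x(c)$ count the $i$-subsets of $B\setminus\{x\}$ that touch $c$. Consider a cell $c_0$ of $B\setminus\{x\}$. If $x^\perp$ misses it, it contributes $T_i(c_0)^p$ to $\sum_cT_i^x(c)^p$.

Otherwise $x^\perp$ cuts $c_0$ in two. Of the $i$-subsets that touch $c_0$, say $a$ touch only the first piece, $b$ touch only the second, and $s$ touch both. By convexity of $y\mapsto y^p$,

$$(a+s)^p+(b+s)^p\le(a+b+s)^p+s^p .$$

The closure of $c_0$ is a pointed convex cone, so a subset that touches both pieces also touches $c_0\cap x^\perp$. The latter is a cell of the projections of $B\setminus\{x\}$ onto $x^\perp$, which are in general position there. Therefore $\sum_cT_i^x(c)^p\le S(j,n-1)+S(j-1,n-1)$. The average of $T_i^x(c)$ over $x$ is $(1-i/n)T_i(c)$. Jensen's inequality and $(1-i/n)^p\ge1-pi/n$ now give (6).

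Let $b_j=7^{j-k'}\max\{2C_1^{k'},32^k\}$. We show that $S(j,n)\le b_j\binom nj$ for $k'\le j\le k$ and $n\ge2k$. For $j=k'$ this follows from the induction on $k$, and for $n=2k$ from the bound $32^k$. In the remaining cases, by induction on $n$, the right side of (6) is at most

$$\binom nj\left(b_j\Big(1-\frac jn\Big)+\frac{b_j}{7}\cdot\frac jn\right)=b_j\binom nj\Big(1-\frac{6j}{7n}\Big).$$

This suffices, because $6j/7>3k/4\ge pi$. Finally, (5) gives

$$\sum_cT(c)^p\le8^kb_k\binom nk\le 2\cdot56^k\,C_1^{7k/8}\binom nk=2C_1^k\binom nk.\qquad\Box$$

The next lemma says that halfspaces through random data points are usually far apart.

**Lemma 4** *Let $k\ge1$, and let $\nu$ be a distribution on $\mathbf{R}^{k+1}$ with a density. Draw $k$ independent points from $\nu$, and choose at random one of the two unit vectors orthogonal to them. Let $\pi$ be the distribution of this vector. Then for all $t>0$,*

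$$\mathbf{E}_{v\in\pi}\Big[\big(\mathbf{E}_{v'\in\pi}\,e^{-t\rho_\nu(f_v,f_{v'})}\big)^{1/2}\Big]\le(C_2k/t)^{k/2},\qquad\text{where }C_2=64C_1^2 .$$

**Proof:** The claim is trivial if $t<8k$. Otherwise let $n=\lfloor t/4\rfloor$, so that $n\ge2k$ and $n\ge t/8$. Let $v,v'$ be drawn independently from $\pi$, using the lists of points $J,J'$. Let $B$ consist of $n$ further independent points. Let $Z$ be the cell of $B$ that contains $v$.

The hyperplanes of $J$ cut $Z$ into $2^k$ cells of $B\cup J$, each with $v$ as a vertex. Every set that touches $Z$ touches one of these, so $T(Z)^{1/2}$ is at most the sum of $T(c)^{1/2}$ over them. Given the set $B\cup J$, the vector $v$ is uniform among its $2\binom{n+k}k$ vertices. A cell $c$ has $T_k(c)\le T(c)$ vertices. So Lemma 3 gives

$$\mathbf{E}\,T(Z)^{1/2}\le C_1^k. \tag{7}$$

Let $Z'$ be the cell of $B\cup J'$ that contains $v$. If $I$ touches $Z'$ then $I\cap B$ touches $Z$, so $T(Z')\le2^kT(Z)$. If $v'\in Z$, then $J'$ touches $Z'$. Given $v$ and the set $B\cup J'$, the probability that $J'$ touches $Z'$ is $T_k(Z')/\binom{n+k}k$. Using (7) with $n+k$ in place of $n$, we get

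$$\mathbf{E}\big[\pi(Z)\,T(Z)^{-1/2}\big]\le\frac{2^{k/2}\,\mathbf{E}\,T(Z')^{1/2}}{\binom{n+k}k}\le(2C_1k/n)^k .$$

By this, (7) and the Cauchy–Schwarz inequality, $\mathbf{E}\,\pi(Z)^{1/2}\le(2C_1^2k/n)^{k/2}$.

Write $\rho=\rho_\nu(f_v,f_{v'})$. For fixed $v$ and $v'$, the probability that $v'\in Z$ is $(1-\rho)^n$. The triangle inequality in $L^2(\pi)$ therefore gives, for fixed $v$,

$$\big(\mathbf{E}_{v'}(1-\rho)^{2n}\big)^{1/2}=\|\mathbf{E}_B\mathbf{1}_Z\|_{L^2(\pi)}\le\mathbf{E}_B\,\pi(Z)^{1/2}.$$

If $\rho\le1/2$ then $e^{-t\rho}\le(1-\rho)^{2n}$. Otherwise $e^{-t\rho}\le e^{-2n}\le(k/n)^k$. So the quantity in the lemma is at most $(2C_1^2k/n)^{k/2}+(k/n)^{k/2}\le(8C_1^2k/n)^{k/2}$. $\Box$

To dispense with general position, we will need a change of coordinates. We include a proof of the version that we use.

**Lemma 5 (see [Bar98, For02])** *Let $s>0$. Let $a$ be a random vector in $\mathbf{R}^n$ with finitely many values, such that $\mathbf{Pr}(a\in W)\le\dim W/s$ for every subspace $W$. Then there is an invertible linear map $Q$ such that $\hat a=Qa/|Qa|$ satisfies $\mathbf{E}(\hat a\cdot u)^2\le2/s$ for all unit vectors $u$.*

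**Proof:** Edmonds [Edm70] proved that nonnegative weights on a finite set of vectors are a convex combination of indicators of independent sets, provided that the weight of each subset is at most its rank. Apply this to the weights $s\,\mathbf{Pr}(a=y)$, and extend the independent sets to bases. We get a random basis $B$ of $\mathbf{R}^n$, with finitely many values, such that $\mathbf{Pr}(y\in B)\ge s\,\mathbf{Pr}(a=y)$ for all $y$.

By Hadamard's inequality, the function $\mathbf{E}\sum_{y\in B}\ln|Qy|-\ln|\det Q|$ of $Q$ is bounded below. Choose $Q$ at which it is within $1/10$ of its infimum, and write $\hat y=Qy/|Qy|$. Following $Q$ by the map that shrinks the direction $u$ by a factor $\sqrt2$ changes the function by

$$\tfrac12\,\mathbf{E}\sum_{y\in B}\ln\big(1-\tfrac12(\hat y\cdot u)^2\big)+\tfrac12\ln2 .$$

This is at least $-1/10$. Hence $\mathbf{E}\sum_{y\in B}(\hat y\cdot u)^2\le2\ln2+2/5<2$. $\Box$

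Let $\eta=1/4000$. Call a finitely supported distribution $\nu$ on points $x=(a_x,b_x)\in\mathbf{R}^n\times\mathbf{R}$ *$(s,\alpha)$-spread* if

- $\nu\{x:a_x\in W\}\le\dim W/s$ for every subspace $W$ of $\mathbf{R}^n$, and
- every line in $\mathbf{R}^{n+1}$ has probability at most $\alpha$.

The following is the key lemma for discrete distributions.

**Lemma 6** *Let $\nu$ be $(s,\alpha)$-spread, and let $k=\lceil\eta s\rceil$. Call $(x_1,\dots,x_k)$ good if $a_{x_1},\dots,a_{x_k}$ are linearly independent and $\nu(\mathrm{span}(x_1,\dots,x_k))\le2k\alpha$. Then $k$ independent draws from $\nu$ are good with probability at least $4^{-k}$.*

**Proof:** The statement is unaffected by changing coordinates in $\mathbf{R}^n$ and by rescaling individual points. So by Lemma 5 we may assume that $|a_x|=1$ on the support, and that $\mathbf{E}(a_x\cdot u)^2\le2/s$ for all unit $u$.

We choose the points one at a time. Suppose that $j\le k-1<\eta s$ points have been chosen, with independent $a$-parts. Let $F$ be their span. Let $P$ be the projection of $\mathbf{R}^n$ onto the orthogonal complement of their $a$-parts. For $x\notin F$, call $(F+\mathbf{R}x)\setminus F$ the *class* of $x$, and let $\omega(x)$ be its probability. Say that $x$ is *live* if $|Pa_x|^2\ge1/2$ and $\omega(x)\le2\alpha$. Define

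$$\Phi=\sum_{x:\,|Pa_x|^2\ge1/2}\nu(x)\,\min\left\{1,\ \frac{\max\{\omega(x)-\alpha,0\}}{\alpha}\right\}.$$

Initially $\Phi=0$. Since $\mathbf{E}|a_x-Pa_x|^2\le2j/s$, the points with $|Pa_x|^2<1/2$ have probability at most $4\eta$. So if $\Phi\le1/4$, the live points have probability at least $1/2$. In that case we draw the next point $y$ from $\nu$ conditioned on being live. If $\Phi>1/4$, we stop and fail.

We claim that each draw increases $\Phi$ by at most $480/s$ in expectation. The term of $x$ can increase only if $x$ is live and is not in the class of $y$. For such $x$, let $L=(F+\mathbf{R}x+\mathbf{R}y)\setminus F$. Let $\beta$ be the probability of the points of $L$ outside the classes of $x$ and $y$. Adding $y$ to $F$ raises $\omega(x)$ by exactly $\beta$. As $\nu(L)\le4\alpha+\beta$, the term of $x$ grows by at most

$$\nu(x)\min\{1,\beta/\alpha\}\le5\nu(x)\beta/\nu(L).$$

Thus the expected increase is at most

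$$10\sum_L\frac1{\nu(L)}\sum_{x,y,z}\nu(x)\nu(y)\nu(z), \tag{8}$$

where the inner sum is over $x,y,z$ in three different classes of $L$, with $x$ and $y$ live.

Let $\hat x=Pa_x/|Pa_x|$, with $\hat x=0$ if $Pa_x=0$. Every triple in (8) satisfies

$$(\hat x\cdot\hat y)^2+(\hat x\cdot\hat z)^2+(\hat y\cdot\hat z)^2\ge1/4. \tag{9}$$

This is clear if $|\hat x\cdot\hat y|\ge1/2$. Otherwise $\hat x$ and $\hat y$ are independent. Since $z$ is a nontrivial combination of $x$ and $y$ modulo $F$, the vector $\hat z$ is then a unit vector in their span. The last two terms of (9) therefore add up to at least $1-|\hat x\cdot\hat y|>1/2$.

Multiply each summand of (8) by four times the left side of (9). In each of the three resulting sums, one point does not appear in the inner product, and summing over it gives at most $\nu(L)$. The other two points determine $L$, and at least one of them is live. For live $x$ we have $(\hat x\cdot\hat z)^2\le2(a_x\cdot\hat z)^2$. So (8) is at most

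$$120\sum_z\nu(z)\sum_{x\text{ live}}\nu(x)(\hat x\cdot\hat z)^2\le480/s,$$

as claimed.

Only the first $k-1$ draws can cause a failure. Markov's inequality, applied to the stopped value of $\Phi$, shows that we fail with probability at most $4\cdot480\eta<1/2$. If we do not fail, each chosen point was live. It therefore had a new direction in its $a$-part, and added at most $2\alpha$ to the probability of the span. So the resulting tuple is good. Any given tuple is at most $2^k$ times as likely under this procedure as under independent sampling. Hence independent sampling gives a good tuple with probability at least $2^{-k-1}\ge4^{-k}$. $\Box$

For $u\in\mathbf{R}^n$, let $g_u(x)=1$ if $a_x\cdot u+b_x\ge0$, and $g_u(x)=0$ otherwise. We now combine Lemmas 4 and 6.

**Lemma 7** *There is an absolute constant $C_3$ with the following property. Let $\nu$ be $(s,\alpha)$-spread, let $k=\lceil\eta s\rceil$, and let $\mathcal H$ be a finite set of affine hyperplanes in $\mathbf{R}^n$. For almost every $u_0\in\mathbf{R}^n$ and $n\times k$ matrix $G$, there is a finitely supported distribution $\pi$ on $\Lambda=u_0+G\mathbf{R}^k$ that avoids the members of $\mathcal H$ and satisfies, for every function $h$,*

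$$\mathbf{E}_{u\in\pi}\,e^{-\rho_\nu(h,g_u)/\alpha}\le(C_3k\alpha)^k .$$

**Proof:** Define $\Gamma x=(G^Ta_x,\ a_x\cdot u_0+b_x)\in\mathbf{R}^{k+1}$. For almost every $(u_0,G)$, no member of $\mathcal H$ contains $\Lambda$, and every good tuple $J$ from the support has the following two properties.

- The equations $a_x\cdot u+b_x=0$, for $x\in J$, have a unique solution of the form $u=u_0+Gy_J$.
- At this solution, $a_x\cdot u+b_x\ne0$ for every support point $x\notin\mathrm{span}(J)$.

Indeed, each requirement says that a determinant, which is a polynomial in $(u_0,G)$, is nonzero. None of these polynomials vanishes identically. To see this, take $G$ transversal to the solution set of $J$ in $\mathbf{R}^n$, and take $u_0$ in that solution set with $a_x\cdot u_0+b_x\ne0$. Such a $u_0$ exists when $x\notin\mathrm{span}(J)$.

For each good $J$, choose $u_J\in\Lambda$ outside the members of $\mathcal H$, and so close to $u_0+Gy_J$ that the signs at support points outside $\mathrm{span}(J)$ are unchanged.

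Let $\tilde\nu$ be the distribution of $\tilde x=\Gamma x+\sigma\xi$, where $x$ is drawn from $\nu$ and $\xi$ is uniform in the unit ball. Generate a vector $v$ from $\tilde\nu$ as in Lemma 4, and let $J$ be the underlying tuple of unperturbed points. Let $\mathcal E$ be the event that $J$ is good and the last coordinate of $v$ is positive. By Lemma 6, $\mathbf{Pr}(\mathcal E)\ge8^{-k}$.

On $\mathcal E$, the vector $v$ tends uniformly to $(y_J,1)/|(y_J,1)|$ as $\sigma\to0$. Fix $\sigma$ so small that, on $\mathcal E$, we have $f_v(\tilde x)=g_{u_J}(x)$ for every support point $x\notin\mathrm{span}(J)$ and every perturbation $\tilde x$ of it. Then any two outcomes $(J,v)$ and $(J',v')$ in $\mathcal E$ satisfy

$$\rho_{\tilde\nu}(f_v,f_{v'})\le\rho_\nu(g_{u_J},g_{u_{J'}})+4k\alpha. \tag{10}$$

Apply Lemma 4 with $t=1/(2\alpha)$. By Markov's inequality, there is an event $\mathcal E'\subseteq\mathcal E$ of probability at least $8^{-k}-16^{-k}\ge16^{-k}$ on which

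$$\mathbf{E}_{v'}\,e^{-\rho_{\tilde\nu}(f_v,f_{v'})/(2\alpha)}\le(512\,C_2k\alpha)^k. \tag{11}$$

Let $\pi$ be the distribution of $u_J$ given $\mathcal E'$.

Given $h$, choose $u^*$ in the support of $\pi$ to minimize $\rho_\nu(h,g_{u^*})$. Then $\rho_\nu(g_{u^*},g_u)\le2\rho_\nu(h,g_u)$ throughout the support. Use (10) and (11) for an outcome in $\mathcal E'$ that yields $u^*$. This gives

$$\mathbf{E}_{u\in\pi}\,e^{-\rho_\nu(h,g_u)/\alpha}\le\mathbf{E}_{u\in\pi}\,e^{-\rho_\nu(g_{u^*},g_u)/(2\alpha)}\le16^ke^{2k}(512\,C_2k\alpha)^k.\qquad\Box$$

We can now prove Theorem 2 for finitely supported distributions. The layers in the proof come from what matroid theory calls the principal partition. The last step is the counting argument of [Lon95, Lemma 3].

**Lemma 8** *There is an absolute constant $C_0$ with the following property. Suppose that $D$ has finite support and satisfies (4) with $C=C_0$, and that $m\le r/(C_0\epsilon)$. Then for every strategy there is a target in $\mathrm{HALF}_d$ for which $m$ examples yield error less than $\epsilon$ with probability at most $1/4$.*

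**Proof:** Put

$$\tau=r/\epsilon,\qquad M=\tau/C_0\ge m,\qquad\lambda=(1+N/r)/M .$$

Then (4) says that $D_0(\ell)\le1/\tau$ for lines $\ell$, and that $D_0(V^c)\ge\lambda r$ when $\dim V<r$.

*The layers.* Let $V_0=\{0\}$. Given $V_{i-1}$, consider the ratio

$$D_0(V\setminus V_{i-1})\big/(\dim V-\dim V_{i-1})$$

over subspaces $V$ that strictly contain $V_{i-1}$. If some ratio is at least $\lambda$, let $V_i$ maximize it, and let $\lambda_i$ be the maximum. Otherwise set $L=i$, $V_L=\mathbf{R}^d$ and $\lambda_L=\lambda$, and stop. By maximality, $\lambda_1\ge\dots\ge\lambda_L$.

*Layer $i$* consists of the support points of $D_0$ in $V_i\setminus V_{i-1}$. Let $\mu_i$ be its mass, and let $s_i=\mu_i/\lambda_i$. For $i<L$ we have $s_i=\dim V_i-\dim V_{i-1}$. Put $k_i=\lceil\eta s_i\rceil$, except that $k_L=0$ if $s_L<1$. Let $k=\sum_ik_i$. Either $\dim V_{L-1}\ge r$, or $s_L\ge r$. Therefore

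$$k_i\le s_i,\qquad r\le k/\eta,\qquad\sum_is_i\le k/\eta+1. \tag{12}$$

*The targets.* Let $E_i$ be the orthogonal complement of $V_{i-1}$ in $V_i$. We choose a random normal vector $w=u_1+\dots+u_L$, with $u_i\in E_i$, one component at a time. For $x$ in layer $i$ we have $w\cdot x=a_x\cdot u_i+b_x$, where $a_x$ is the component of $x$ in $E_i$ and $b_x=(u_1+\dots+u_{i-1})\cdot x$.

Let $\mathcal Z$ consist of the nonzero support points of $D$, together with the nonzero vectors of the form $x'-\beta x\in V_{i-1}$, where $x,x'$ are in layer $i$ and $\beta\in\mathbf{R}$. This set is finite. We will keep $w\cdot z\ne0$ for all $z\in\mathcal Z$. For $z\in V_i\setminus V_{i-1}$, this means that $u_i$ avoids an affine hyperplane determined by the earlier components.

Suppose that $u_1,\dots,u_{i-1}$ have been chosen in this way, with finitely many possible values, and that $k_i\ge1$. Let $\nu_i$ be the distribution of $(a_x,b_x)$ when $x$ is drawn from layer $i$. By the choice of $\mathcal Z$, the map $x\mapsto(a_x,b_x)$ is one-to-one on the layer and takes nonparallel points to nonparallel points. So every line has $\nu_i$-probability at most $1/(\tau\mu_i)$. For a subspace $W\subseteq E_i$, the definition of $\lambda_i$, applied to $V_{i-1}+W$, gives

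$$\nu_i\{a_x\in W\}\le\lambda_i\dim W/\mu_i=\dim W/s_i.$$

Thus $\nu_i$ is $(s_i,1/(\tau\mu_i))$-spread.

Choose a single affine subspace $\Lambda_i\subseteq E_i$ of dimension $k_i$ for which Lemma 7 holds for all possible values of $u_1,\dots,u_{i-1}$. Draw $u_i$ from the distribution that the lemma provides. If $k_L=0$, let $\Lambda_L$ be one point that avoids all the forbidden hyperplanes.

Call the resulting distribution of $w$ by the name $\Pi$. The error on layer $i$ depends only on $u_1,\dots,u_i$. Integrating out $u_L,\dots,u_1$ in this order gives, for every $h$,

$$\mathbf{E}_{w\in\Pi}\,e^{-\tau\rho_D(h,f_w)}\le\prod_{i:\,k_i\ge1}\left(\frac{C_3k_i}{\tau\mu_i}\right)^{k_i}\le\prod_i\left(\frac{C_3}{\tau\lambda_i}\right)^{k_i}.$$

Since $\tau\epsilon=r$, it follows that

$$\Pi\{w:\rho_D(h,f_w)<\epsilon\}\le e^r\prod_i\left(\frac{C_3}{\tau\lambda_i}\right)^{k_i}. \tag{13}$$

*The labellings.* The support of $\Pi$ lies in the $k$-dimensional affine space $\Lambda=\Lambda_1+\dots+\Lambda_L$. Fix a sample with $m_i$ points in layer $i$. Take these points, together with one nonzero vector from each of the $N$ exceptional lines. Count the latter as belonging to layer $L$. Each vector $x$ so obtained defines an affine function $w\mapsto w\cdot x$ on $\Lambda$.

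No target is orthogonal to a nonzero support point of $D$. So the number of labellings of the sample by targets is at most the number of regions into which these functions divide $\Lambda$. The number of regions of an affine arrangement is at most the number of its subsets, including the empty one, that have linearly independent normals. (This follows by induction, on deleting a hyperplane and restricting to it.)

The functions from the first $l$ layers depend only on $k_1+\dots+k_l$ coordinates of $\Lambda$. So an independent subset with $j_i$ members from layer $i$ has $\sum_{i\le l}j_i\le\sum_{i\le l}k_i$ for each $l$. Let $z_i=1/(M\lambda_i)$, so that $0<z_1\le\dots\le z_L\le1$. Summation by parts shows that $\prod_iz_i^{j_i-k_i}\ge1$ for each such subset. Hence the number of labellings is at most

$$(1+z_L)^N\prod_iz_i^{-k_i}(1+z_i)^{m_i}.$$

Now $Nz_L\le r$, and over a random sample

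$$\mathbf{E}\prod_i(1+z_i)^{m_i}=\Big(1+\sum_i\mu_iz_i\Big)^m\le e^{\sum_is_i}.$$

So the expected number of labellings is at most

$$e^{r+\sum_is_i}\prod_i(M\lambda_i)^{k_i}. \tag{14}$$

*The comparison.* Given the sample points, a strategy outputs one hypothesis for each labelling. Its probability of success on a target drawn from $\Pi$ is therefore at most the product of the bounds (13) and (14). The $\lambda_i$ cancel. By (12), the product is at most

$$e^{2r+\sum_is_i}(C_3/C_0)^k\le\big(e^{1+3/\eta}C_3/C_0\big)^k .$$

Take $C_0=4e^{1+3/\eta}C_3$. $\Box$

**Proof of Theorem 2:** Take $C=4C_0$. Suppose that a strategy $A$ achieves error less than $\epsilon$ with probability at least $1/2$ on every target, using $m<r/(C\epsilon)$ examples. Let $\gamma=\min\{\epsilon/3,1/(20m)\}$. Since $\mathrm{HALF}_d$ has finite VC-dimension, it has a finite subset $\mathcal G$ such that every halfspace is within $\gamma$ of a member of $\mathcal G$ in $\rho_D$.

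Let $D'$ be the empirical distribution of $n$ independent draws from $D$. With probability tending to 1 as $n\to\infty$, the following hold.

1. $D'$ satisfies (4), for the same $N$ lines, with $2\epsilon$ in place of $\epsilon$ and $C_0$ in place of $C$.
2. Every halfspace is within $2\gamma$ of a member of $\mathcal G$ in $\rho_{D'}$.
3. For each $g\in\mathcal G$, given $m$ examples from $D'$ labelled by $g$, the strategy $A$ has $\rho_{D'}$-error less than $\epsilon+\gamma$ with probability at least $0.4$.

The first two follow from the uniform law of large numbers [VC71], since subspaces and symmetric differences of halfspaces form classes of finite VC-dimension. For the third, consider the fraction of $m$-tuples of the $n$ points on which $A$ has $\rho_D$-error less than $\epsilon$. By the law of large numbers for U-statistics, it converges to a limit of at least $1/2$. Moreover, the hypothesis computed from any one tuple is independent of the remaining points. So the expected fraction of tuples on which its two errors differ by more than $\gamma$ tends to 0.

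Fix such a $D'$. Given a halfspace $f$, take $g$ as in item 2. The two label a sample from $D'$ identically with probability at least $1-2m\gamma\ge0.9$. So, against $D'$, the error of $A$ on $f$ is less than $\epsilon+3\gamma\le2\epsilon$ with probability at least $0.3$. This contradicts Lemma 8. $\Box$

### 3.2 The $(1/\epsilon)\log(1/\delta)$ term

This term comes from the usual argument with two targets [BEHW89, Lon95]. We need only find the two targets.

**Lemma 9** *If $\epsilon\le1/6$ and every line has probability at most $\epsilon$ under $D$, then*

$$m(\mathrm{HALF}_d,D,\epsilon,\delta)\ge\frac1{6\epsilon}\ln\frac1{2\delta}.$$

**Proof:** By Fubini's theorem, there is a linear map from $\mathbf{R}^d$ to $\mathbf{R}^2$ under which $D^2$-almost every linearly independent pair stays independent. Almost all the mass that it sends to any one line then comes from a single line. So every line in $\mathbf{R}^2$ receives mass at most $\epsilon$.

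Rotate a halfplane through angles in $[0,\pi)$. Its distance from its starting position increases from 0 to at least $1-\epsilon$, with jumps of at most $\epsilon$. Pulling back, we get $f,g\in\mathrm{HALF}_d$ with $2\epsilon\le\rho_D(f,g)\le3\epsilon$.

These agree on $m$ examples with probability at least $(1-3\epsilon)^m\ge e^{-6\epsilon m}$. No hypothesis has error less than $\epsilon$ for both. So a successful strategy needs $e^{-6\epsilon m}\le2\delta$. $\Box$

**Proof of Theorem 1:** Let $C$ be large, and let $r=\dim_D(C\epsilon)$. Since $D(\{0\})\le\epsilon$, we have $1\le r\le d$. Theorem 2, with $N=0$, gives a lower bound of $\Omega(r/\epsilon)$. Averaging this with Lemma 9 gives the stated lower bound.

For the upper bound, choose $V$ of dimension $\dim_D(\epsilon/2)$ with $D(V^c)\le\epsilon/2$, and replace the labels of all examples outside $V$ by 0. The resulting class has VC-dimension at most $\dim V$. Hanneke [Han16] proved that a class of VC-dimension $v$ can be learned against any distribution from $O((v+\ln(1/\delta))/\epsilon)$ examples. Use his algorithm with accuracy $\epsilon/3$. $\Box$

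### 3.3 The condition on large atoms

The dependence on $N$ in (4) cannot be improved. Write $\mathbf{R}^{2r}$ as a sum of $r$ orthogonal planes, and fix $q\ge4$. On the unit circle of each plane put $2q$ equally spaced atoms. These occupy $N=qr$ lines. Spread a total mass of $q\epsilon/2$ uniformly over the circles, and divide the rest equally among the atoms.

A subspace of dimension less than $r$ contains fewer than half of the planes. It therefore misses nonatomic mass at least $q\epsilon/4$, and (4) holds with $C=1/8$. However, once every atom has been seen, any consistent halfspace has error at most $\epsilon/2$. So $O(N\log N)$ examples suffice for $\delta=1/4$, however small $\epsilon$ is.

Now move the nonatomic mass of each circle into a single gap between adjacent atoms. Every subspace keeps its probability. But there are now two halfspaces at distance exactly $2\epsilon$, so $\Omega(1/\epsilon)$ examples are needed for $\delta=1/4$. Thus no formula in the probabilities of subspaces can give the sample complexity for all distributions.

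## 4 Uniform distributions on finite sets

Let $\varphi_D(m)=\min_V\big(\dim V/m+D(V^c)\big)$, where $V$ ranges over subspaces.

**Theorem 10** *Let $D$ be uniform on $n\ge2$ vectors in $\mathbf{R}^d$, every two of which are linearly independent. Then for all $m\ge1$,*

$$R(D,m)=\Theta\big((1-1/n)^m\,\varphi_D(\min\{m,n\})\big),$$

*with absolute constants. The upper bound is achieved by a strategy that does not depend on $D$.*

**Proof:** Let $d'$ be the dimension of the span of the vectors. Let $C\ge1$ be the constant of Theorem 2.

For the lower bound, suppose first that $m\le n/(2C)$. Write $\varphi=\varphi_D(m)$, and note that $m\varphi\ge1$. Put $r=\lceil m\varphi/2\rceil\le m\varphi$ and $\epsilon=r/(2Cm)$. Every line has probability at most $1/n\le\epsilon/r$. If $\dim V<r$, then $\dim V<m\varphi/2$, so $D(V^c)>\varphi/2\ge C\epsilon$. By Theorem 2, $m(\mathrm{HALF}_d,D,\epsilon,1/2)\ge2m$. Hence $R(D,m)\ge\epsilon/2\ge\varphi/(8C)$.

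Now suppose that $m>n/(2C)$. Choose the target uniformly among the regions cut out by the $n$ hyperplanes $x^\perp$. Each region has at least $d'$ facets. Two regions that share a facet label exactly one point $x$ differently. When $x$ is not in the sample, the strategy is wrong at $x$ for one of the two. Therefore

$$R(D,m)\ge\frac{d'}{2n}\Big(1-\frac1n\Big)^m .$$

This suffices, because $\varphi_D(\min\{m,n\})\le2Cd'/n$.

For the upper bound, predict the known label on points already seen, and otherwise use the one-inclusion algorithm [HLW94]. It has the following property. For any target and any finite set $Y$, the number of $x\in Y$ that it mispredicts from the labels of $Y\setminus\{x\}$ is at most the VC-dimension of the class on $Y$. For halfspaces this is at most $\dim\mathrm{span}(Y)$.

Let $Y$ be the set formed by the $m$ examples and the test point. By exchangeability, the expected error is at most $\mathbf{E}\dim\mathrm{span}(Y)/(m+1)$. Since $\dim\mathrm{span}(Y)\le\dim V+|Y\setminus V|$ for every $V$, this is at most $\varphi_D(m)$. This settles the case $m\le n$, where $(1-1/n)^m\ge1/4$.

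For $m>n$, condition on the test point being new, which has probability $(1-1/n)^m$. Given this and $Y$, the test point is uniform on $Y$, so it is mispredicted with probability at most $d'/|Y|$. Given that the test point is new, the examples are independent and uniform on the other $n-1$ points. They take at most $(n-1)/10$ distinct values with probability at most $2^{n-1}10^{-m}\le1/n$. Otherwise $|Y|\ge n/10$. So the expected error is at most $11(d'/n)(1-1/n)^m$. Finally, $\varphi_D(n)=d'/n$, since $\dim V+nD(V^c)\ge d'$ for every $V$. $\Box$

It remains open to describe the sample complexity when large atoms are too numerous for (4) and the distribution is not uniform. By Section 3.3, such a description must depend on how the remaining mass is placed among the atoms.
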